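\documentclass[aps,prl,reprint,nofootinbib,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tD}{\widetilde D}
\newtheoremstyle{runin}{\topsep}{\topsep}{\normalfont}{\parindent}{\itshape}{.---}{0pt}{}
\theoremstyle{runin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\setcounter{secnumdepth}{-1}
\title{Nearly Maximal Superadditivity of Communication-Limited Entanglement Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct degradable states and a budget of forward bits for which separate preprocessing recovers an arbitrarily small fraction of the one-way distillable entanglement, while preprocessing pairs recovers a fraction arbitrarily close to one. At fixed accuracy the gap grows as the logarithm of the dimension, and both strategies still first reach the maximum at the same cost. Other states in the family keep the yield small up to any prescribed block length. We also show that the trade-off curves of every finite-dimensional bipartite state are reproduced, to within an arbitrarily small multiple of the budget, by a mixture of pure states whose label the receiver holds. The trade-off is therefore superadditive even for Hadamard states.
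\end{abstract}
\maketitle

How much distillable entanglement can Alice lose by preprocessing her copies one at a time? For a degradable state with free forward communication she loses nothing, because hashing attains the optimal rate $J=I(A\rangle B)$~\cite{DW,LDS}. When she may send only $c$ bits per copy, the known formula involves arbitrarily large blocks~\cite{DHW,HW}. Answering a question of Wilde~\cite{Wilde}, Polloreno recently showed that blocks do help~\cite{Polloreno}. That work gives degradable states on $\mathbb C^5\otimes\mathbb C^5$ whose separate and collective yields both vanish at $c=0$, first reach $J$ at a common cost $c_0$, and differ in between. The certified difference is perturbative, of order $h_2(\delta^4)$ for a sufficiently small parameter $\delta$, where $h_2$ is the binary entropy. We will show that, in large dimension and under the same endpoint conditions, the difference can be almost all of $J$.

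Let $E_n(c)$ be the number of Bell pairs per copy attainable at zero net qubit rate when Alice preprocesses blocks of $n$ copies and then codes asymptotically. The yields compared in Ref.~\cite{Polloreno} are $E_{\rm sep}=E_1$ and $E_{\rm coll}=E_\infty$. Time sharing confines every curve to $x\le E_n(xc_0)/J\le1$ for $0\le x\le1$. Our main theorem approaches both bounds with one state and locates the curve at every block length.

\begin{theorem}\label{thm:main}
Fix $t,\varepsilon\in(0,1)$. For every sufficiently large prime $d$ there are a degradable state $\rho_{AB}$ and a cost $c_0>0$ with
\[
 J=D_\to(\rho)\ge t\log d,\qquad \log\dim AB=O_{t,\varepsilon}(\log d),
\]
such that the following holds for all $1\le n\le\infty$. The yield $E_n$ vanishes at $c=0$ and first reaches its maximum $J$ at $c_0$. For all $\varepsilon\le x\le1$,
\begin{equation}
 \left|\frac{E_n(xc_0)}{J}-\min\{1,\;x+1-t^{\,n-1}\}\right|\le\varepsilon .
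 \label{eq:profile}
\end{equation}
\end{theorem}

Taking $t=\varepsilon$ gives a two-copy separation,
\begin{equation}
 E_{\rm sep}(\varepsilon c_0)\le2\varepsilon J,\qquad
 E_2(\varepsilon c_0)\ge(1-\varepsilon)J .
 \label{eq:pair}
\end{equation}
No gap can exceed $J\le\log\dim A$, so the relative gap approaches its largest possible value and, for fixed $\varepsilon<1/3$, the absolute gap has the largest possible order. Taking instead $t^{n_0}\ge1-\varepsilon$ gives $E_n(\varepsilon c_0)\le3\varepsilon J$ for every $n\le n_0$, although $E_{\rm coll}(\varepsilon c_0)\ge(1-\varepsilon)J$. Hence no fixed block length approximates the collective yield of all degradable states within a constant factor.

We prove Theorem~\ref{thm:main} after analyzing its two ingredients. Following Ref.~\cite{Polloreno}, we use a data sector $N$ and a helper sector $M$ that both parties can distinguish,
\begin{equation}
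 \rho=t\,\rho_N^\eta\oplus(1-t)\,\tau^{\otimes m}.
 \label{eq:state}
\end{equation}
All qudits have odd prime dimension $d$, logarithms are base two, and $\ell=\log d$. The purifying reference is $R$. In the \emph{erased pair} $\tau$, two of Alice's qudits are maximally entangled with a register that goes to $B$ or to $R$, according to a fair coin recorded in both. The state $\rho_N^\eta$ is a small perturbation, specified later, of the following state $\rho_N$.

Fix an integer $L\ge2$. Alice holds blocks $A_1,A_2,A_3$ of $2$, $2$ and $L$ qudits, maximally entangled with $C=C_1C_2C_3$. Independent uniformly random Clifford unitaries $U=(U_1,U_2,U_3)$ act on these three partners, and we name the output qudits by
\[
 C_1\to F_1G_1,\qquad C_2\to F_2G_2,\qquad C_3\to Q_1\cdots Q_L .
\]
The qudits $G_1G_2$ pass through the discrete beam splitter
\[
 \ket{g,h}\mapsto\ket{g+h}_{R_0}\ket{g-h}_{B_0}.
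\]
The pair $F_1Q_L$ is measured in the Bell basis, and $Q_1,\dots,Q_{L-1}$ are measured in the computational basis. The outcomes form a string $K$ of $L+1$ dits. Bob and the reference receive
\[
 B=UKF_2B_0,\qquad R=UKR_0 .
\]
The measurements have rank one and both sides record $UK$, so this describes an isometry $C\to BR$. We call $A_3$ the \emph{box}. It holds the teleported qudit $F_1$ inside a random code unknown to Alice, as in Clifford authentication~\cite{BCGST,ABE}.

The idea is that Bob's qudit $F_2$ carries $\ell$ ebits, but Alice does not know which part of $A_2$ is its partner. Hashing all of $A_2$ yields nothing. Including $A_1$ also yields nothing, because $A_1$ is entangled with the box, and including the box costs about $L\ell$ bits. An erased pair delivers $A_1$ to Bob half the time, which turns out to be exactly enough to leave the box untouched.

\paragraph{Yield and cost of an instrument.}
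An instrument consists of finitely many maps $V_x:A\to DP$ between finite-dimensional spaces, with $\sum_xV_x^\dagger V_x=I$. Its outcome $X$ is public, its output is $D$, and Alice retains the environment $P$. Put $V=XP$ and $\tD=DX'$, where $X'$ is a coherent copy of $X$, so that $A\to V\tD$ is an isometry. Since $DPBR$ is pure given $X$, the yield and the bit cost can be written as
\begin{align}
 Y&=I(D\rangle BX)=S(B|X)-S(RP|X)=S(D|VR),\notag\\
 \Gamma&=I(DX:R|B)=I(A:R)-I(V:R)\notag\\
 &=I(\tD:R|V).\label{eq:rates}
\end{align}
By the static capacity theorem (Ref.~\cite{HW} and Theorem~3.1 of Ref.~\cite{Wilde}), the pairs $(c,E)$ achievable at zero net qubit rate form the closure of those satisfying $nc\ge\Gamma$ and $nE\le Y$ for some $n$ and some instrument on $\rho^{\otimes n}$. The theorem's third inequality is redundant here because $\Gamma\ge I(X:R|B)$. The upper boundary of this closure is $E_\infty$, and fixing $n$ defines $E_n$. We write $E_n(\rho;c)$ when the state needs naming.

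A state is degradable if a channel on $B$ turns $\rho_{AB}$ into $\rho_{AR}$. Every instrument then satisfies
\begin{align}
 I(A\rangle B)-Y&=I(X:B)-I(X:R)+S(P|RX)\notag\\
 &\ge\tfrac12[I(V:B)-I(V:R)]\ge0 .\label{eq:loss}
\end{align}
Indeed, weak monotonicity gives $2S(P|RX)\ge S(P|RX)-S(P|BX)=I(P:B|X)-I(P:R|X)$. Data processing gives $I(X:B)\ge I(X:R)$ and $I(V:B)\ge I(V:R)$.

\paragraph{An erased pair releases the full yield.}
On the data alone, no collective instrument improves on time sharing by more than three ebits per copy. With an erased pair, the cost of the full yield is bounded independently of the size of the box.

\begin{theorem}\label{thm:data}
For every odd prime $d$ and $L\ge2$, the states $\rho_N$ and $\tau$ are degradable, with $D_\to(\rho_N)=\ell$ and $D_\to(\tau)=0$. Every instrument on $\rho_N^{\otimes n}$ obeys
\begin{equation}
 Y\le\frac{\Gamma}{L+3}+3n .\label{eq:chord}
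\end{equation}
One instrument on $\rho_N\otimes\tau$ has $Y=\ell$ and $\Gamma\le5\ell$.
\end{theorem}

\begin{proof}
The erased pair is symmetric under $B\leftrightarrow R$, so it is degradable with zero coherent information. In the data, the Clifford gate $\Pi:\ket h\mapsto\ket{-h}$ on $G_2$ exchanges $B_0$ and $R_0$. Bob therefore simulates $R$ by discarding $F_2$, renaming $B_0$ as $R_0$, and replacing his record of $U_2$ by $\Pi U_2$. Given $U$, the registers $KF_2B_0$ and $KR_0$ are each maximally mixed. Hence
\begin{align*}
 S(B)&=H(U)+(L+3)\ell,& I(A\rangle B)&=\ell,\\
 S(R)&=H(U)+(L+2)\ell,& I(A:R)&=(L+3)\ell .
\end{align*}
Hashing and Eq.~\eqref{eq:loss} give the values of $D_\to$.

Consider an instrument on $n$ data copies, and let each register name include all copies. Put $s=S(P|X)$ and
\[
 y=n(L+3)\ell-S(KR_0P|UX).
\]
Since $U$ is independent of $X$ and $S(KF_2B_0|UX)\le n(L+3)\ell$, Eq.~\eqref{eq:rates} gives $Y\le y$. Using $S(R|A)=S(B)-S(A)=H(U)-n\ell$, it also gives
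\[
 \Gamma=S(R|V)-S(R|A)=n(L+4)\ell-y-s .
\]
Each outcome $x$ leaves a state on $CP$ before the Cliffords act. Lemma~\ref{lem:entropy} (End Matter) bounds the output entropy of every such state. Averaged over $x$, it reads
\[
 y\le n\ell-\frac{s}{L+4}+n\log5 .
\]
Eliminating $s$ gives $(L+3)y\le\Gamma+n(L+4)\log5$. This proves Eq.~\eqref{eq:chord}, since $\frac65\log5<3$.

On $\rho_N\otimes\tau$, Alice measures $A_1$ and her share of $\tau$ in the Bell basis, obtaining an outcome $X$ of $4\ell$ bits. She sets $D=A_2$ and $P=A_3$. To evaluate the yield, condition on $UK$ and mark Alice's partner of each qudit with a bar. Up to unitaries on the separate blocks $A_i$ and a pure factor in $A_3$, the data state before her measurement is
\[
 \ket\Phi_{\bar F_1\bar Q_L}\ket\Phi_{\bar F_2F_2}\,
 \frac1d\sum_{g,h}\ket{g,h,g+h,g-h}_{\bar G_1\bar G_2R_0B_0},
\]
where $\Phi$ is maximally entangled. Any two qudits of the last factor are maximally mixed because $d$ is odd. With probability $1/2$ Bob holds the other half of $\tau$, and $X$ teleports $A_1=\bar F_1\bar G_1$ to him. The coherent information is then
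\[
 S(F_2B_0A_1)-S(F_2B_0A_1A_2)=4\ell-2\ell .
\]
Otherwise $X$ is independent of $DB$, and the coherent information is $S(F_2B_0)-S(F_2B_0A_2)=2\ell-2\ell$. Thus $Y=\ell$. Conditional purity gives $I(D:R|BX)=S(D|PX)-Y\le\ell$, so $\Gamma\le H(X)+\ell=5\ell$.
\end{proof}

\begin{table}[t]
\caption{Three ways to process a data copy of $\rho_N$.}
\label{tab:rates}
\begin{ruledtabular}
\begin{tabular}{lcccc}
Protocol & $D$ & $P$ & Bits & Ebits\\
\hline
Discard & trivial & $A$ & $0$ & $0$\\
Hash & $A$ & trivial & $(L+3)\ell$ & $\ell$\\
Use an erased pair & $A_2$ & $A_3$ & $\le5\ell$ & $\ell$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\paragraph{Distillation with $n$-copy preprocessing.}
A given data copy shares its block with a helper with probability $1-t^{n-1}$, which explains the profile in Eq.~\eqref{eq:profile}. To make all the curves first reach their maximum together, we occasionally reroute $C$. In $\rho_N^\eta$ the register $C$ is processed as above with probability $1-3\eta$, handed intact to Bob with probability $2\eta$, and handed intact to the reference with probability $\eta$. Both record the route.

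This state is still degradable. When Bob receives $C$, he simulates the third route half the time and otherwise discards $C$ and reports the second. When the reference receives $C$, he reports the second route. The coherent information and hashing cost of $\rho_N^\eta$ are
\begin{equation}
 J_N=[1+\eta(L+1)]\ell,\qquad c_N=(L+4)\ell-J_N .\label{eq:perturbed}
\end{equation}
The state~\eqref{eq:state} is therefore degradable with $J=tJ_N$, and we set $c_0=tc_N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $L$, $m$ and $d$ so that
\[
 \frac5{L+3}\le\frac\varepsilon4,\qquad
 \frac4{m(1-t)}\le\frac\varepsilon4,\qquad
 \frac3\ell\le\frac\varepsilon2 .
\]
The Clifford group on $L$ qudits has at most $d^{2L^2+3L}$ elements up to phase, so $\log\dim AB=O((L^2+m)\ell)$.

Let $w$ be the word of sectors in a block and $k$ its number of data copies. The reference holds $w$ classically, and any instrument restricts to an instrument on each word. Equation~\eqref{eq:rates} and the chain rule give
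\begin{equation}
 Y=\sum_wp_wY_w,\qquad \Gamma\ge\sum_wp_w\Gamma_w,\label{eq:words}
\end{equation}
with equality in the second relation if $X$ includes $w$.

First let $\eta=0$, and mark the corresponding yields with a superscript $0$. Write $J^0=t\ell$ and $c=u(L+3)J^0$. Equation~\eqref{eq:chord} applies to the all-data word, which has probability $t^n$. Every other word has $Y_w\le k\ell$ by Eq.~\eqref{eq:loss}. Since $k$ has mean $nt$ and every $\Gamma_w\ge0$,
\[
 Y\le n\ell(t-t^n)+\frac{\Gamma}{L+3}+3nt^n .
\]
It follows that
\begin{equation}
 E_n^0(c)/J^0\le\min\{1,\;u+1-t^{n-1}+3/\ell\}.\label{eq:upper}
\end{equation}

For the lower bound, Alice includes $w$ in $X$ and matches $\min\{k,m(n-k)\}$ data copies with erased pairs. She hashes each unmatched data copy with probability $\lambda$, recording the choice in $X$, and discards everything else. The mean number of matches is $ntf_n$, where
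\[
 f_n=\mathbb E\min\Big\{1,\frac{mh}{n-h}\Big\},\qquad h\sim\operatorname{Bin}(n-1,1-t).
\]
Thus $1-t^{n-1}-f_n$ is at most the probability that $h\ge1$ and $mh<n-h$. This event requires $n-1>m$ and $h<(n-1)/m\le\mathbb Eh/2$. By Chebyshev's inequality its probability is at most $4/[m(1-t)]$.

By Table~\ref{tab:rates}, the yield per copy is $[f_n+\lambda(1-f_n)]J^0$ and the cost is at most $[5+\lambda(1-f_n)(L+3)]J^0$. For $u\ge\varepsilon/4$, choose $\lambda(1-f_n)=\min\{1-f_n,\,u-5/(L+3)\}$. Then
\begin{equation}
 E_n^0(c)/J^0\ge\min\{1,\;u+1-t^{n-1}-\varepsilon/2\}.\label{eq:lower}
\end{equation}
Both bounds extend to $n=\infty$ because $E^0_n\le E^0_\infty\le J^0$.

Now let $\eta>0$ and keep the instrument fixed. Alice's marginal does not depend on $\eta$, so $Y$ and $\Gamma$ change only through $S(Z|VR)$ for $Z=D,\tD$. Condition on the sectors and routes. Whatever its route, the reference of one data copy is the output of a channel on that copy's $C$. If $R'$ denotes the other references, $S(Z|VR)$ therefore lies between $S(Z|VR'C)$ and $S(Z|VR')$. These differ by at most $2\log\dim C=2(L+4)\ell$. On average $3\eta tn$ copies are rerouted, and we may change their routes one at a time. With $\beta=6\eta(L+4)J^0$ and $c\ge\beta$, we obtain
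\[
 E_n^0(c-\beta)-\beta\le E_n(c)\le E_n^0(c+\beta)+\beta .
\]
As $\eta\to0$, we have $\beta/J^0\to0$, $J/J^0\to1$ and $c_0/J^0\to L+3$, at rates independent of $d$ and $n$. Equations~\eqref{eq:upper} and~\eqref{eq:lower} have error at most $\varepsilon/2$, and the profile is $1$-Lipschitz in $u$. Hence Eq.~\eqref{eq:profile} holds for a sufficiently small $\eta>0$ depending only on $\varepsilon$ and $L$.

It remains to check the endpoints. Discarding everything attains $(0,0)$. Reading the sector, hashing the data and discarding the helpers attains $(c_0,J)$. Lemma~\ref{lem:endpoints} (End Matter) gives
\[
 E_n(c)\le\min\Big\{\frac{c}{2\eta},\;J-\frac\eta2(c_0-c)\Big\}
\]
for all $n\le\infty$. Thus $E_n(0)=0$ and $E_n(c)<J$ whenever $c<c_0$.
\end{proof}

At $\eta=0$ the least cost of the maximum yield is itself nonadditive. Since $m(1-t)>t$, the law of large numbers gives $f_n\to1$, so $E^0_{\rm coll}(5J^0)=J^0$. By Eq.~\eqref{eq:upper}, separate preprocessing needs at least $(L+3)(1-3/\ell)J^0$ bits for the same yield. The ratio of these costs can be arbitrarily large.

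\paragraph{Hadamard states approximate every trade-off.}
The box can hold the entire reference of an arbitrary state. Alice then possesses the reference, but using it costs so many bits that a fixed budget gives her almost no advantage. The resulting state is Hadamard, meaning that Bob can degrade his share by a measurement followed by a state preparation.

\begin{theorem}\label{thm:embed}
For every finite-dimensional $\rho_{AB}$ and every integer $L\ge3$ there is a finite mixture of pure states
\[
 \hat\rho=\sum_jp_j\,\psi_j^{\hat AB}\otimes\lvert j\rangle\langle j\rvert_{B'},
\]
with Bob holding $BB'$, such that for all $1\le n\le\infty$ and $c\ge0$,
\begin{equation}
 E_n(\rho;c)\le E_n(\hat\rho;c)\le E_n(\rho;c)+\frac{2c}{L-1}.\label{eq:embed}
\end{equation}
Moreover $\log\dim\hat ABB'=O(L^2\log(2\dim AB))$.
\end{theorem}

\begin{proof}
Embed the reference $R$ of $\rho$ in a qudit of odd prime dimension $d\le4\dim AB$. Give Alice $\hat A=AA_3$, with $A_3$ maximally entangled with $C_3$, and apply a uniformly random Clifford $U:C_3\to Q_1\cdots Q_L$. Measure $Q_1,\dots,Q_{L-1}$ in the computational basis with outcome $T$, and measure $RQ_L$ in the Bell basis with outcome $O$. Bob keeps $B$ and receives $j=(U,T,O)$. The state of $\hat AB$ is pure given $j$, so the new reference is just a copy of $j$.

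Given an instrument for $\rho^{\otimes n}$, Alice can run it and add every box to $P$. The labels $j$ are independent of $A$, and given $j$ the boxes contain $R$ up to an isometry. Without $j$ the boxes are independent of $A$. Hence $S(D|VR)$, $S(\tD|VR)$ and $S(\tD|V)$ keep their values. So do $Y$ and $\Gamma$, which proves the first inequality.

Conversely, take an instrument on $\hat\rho^{\otimes n}$, with register names again including all copies. Put $W=VUT$ and $h=H(T|VU)$. The unitary $U$ is independent of $\hat A$, and $T$ can be read from $\hat A$ given $U$. Thus $I(\tD:UT|V)=H(UT|V)-H(UT|\hat A)=h$, and
\[
 Y=S(D|WO),\qquad \Gamma=h+I(\tD:O|W).
\]
In the End Matter we compare the states before and after the Bell measurement and prove that, for $Z=D,\tD$,
\begin{equation}
 S(Z|WO)\le S(Z|WQ_LR)+\frac{2h}{L-1}.\label{eq:delay}
\end{equation}

Alice can imitate this instrument on $\rho^{\otimes n}$. She prepares $A_3C_3$ herself, draws and applies $U$, measures $T$, and runs the instrument. She announces $XUT$ and retains $PQ_L$, so her new memory is $WQ_L$. Since $h\le\Gamma$, her yield is
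\[
 Y'=S(D|WQ_LR)\ge Y-\frac{2\Gamma}{L-1}.
\]
Her ancillas are independent of $AR$, so $I(\tD WQ_L:R)=I(A:R)$. Her cost is therefore
\begin{align*}
 \Gamma'&=S(\tD|WQ_L)-S(\tD|WQ_LR)\\
 &\le I(\tD:O|W)+\frac{2h}{L-1}\le\Gamma,
\end{align*}
by strong subadditivity, Eq.~\eqref{eq:delay} and $L\ge3$. This proves the second inequality.
\end{proof}

Apply Theorem~\ref{thm:embed} to the state of Eq.~\eqref{eq:pair}, using a new box of at least $\max\{3,1+2c_0/J\}$ qudits. This size does not grow with $d$. The resulting Hadamard state has $E_{\rm sep}(\varepsilon c_0)\le3\varepsilon J$ and $E_2(\varepsilon c_0)\ge(1-\varepsilon)J$. Hadamard states thus exhibit arbitrarily large two-copy ratios, and gaps proportional to the logarithm of the dimension. Here $J$ refers to the original state, since the embedding raises the maximum yield.

\paragraph{Discussion.}
Hadamard channels have a single-letter trade-off region. The corresponding question for states was raised by Br\'adler, Hayden, Touchette and Wilde~\cite{BHTW} and left open in Ref.~\cite{Wilde}. Our results show that the one-copy region does not give the answer. Moreover, every instrument on $\rho^{\otimes n}$ has $\Gamma\le nI(A:R)$, so at $c=I(A:R)_\rho$ Eq.~\eqref{eq:embed} determines $D_\to(\rho)$ to within $2c/(L-1)$. Any method for evaluating the trade-off of Hadamard states would therefore evaluate the one-way distillable entanglement of all states.

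Several of our tools come from channel coding. Activation by a $50\%$ erasure channel is due to Smith and Yard~\cite{SY}. Announced random unitaries and a purity bound valid for many uses underlie the rocket channel of Smith and Smolin~\cite{SS}, which is the model for Lemma~\ref{lem:entropy} (see also Ref.~\cite{LWZG}). Arbitrarily long blocks can be needed for quantum and private capacities~\cite{CEMOPS,ES}, and channel trade-offs can be superadditive when the single-resource capacities are additive~\cite{ZZS,ZZHS}. The activation and long-block examples rely on channels that are not degradable. The box lets a communication budget produce these effects in a degradable state, and the beam splitter makes the activated rate equal the full coherent information.

The states of Ref.~\cite{Polloreno} remain much smaller than ours, whose dimension diverges as $\varepsilon\to0$. We have not determined the largest gap in a given dimension. Our argument also leaves open additivity for maximally correlated states~\cite{Wilde}.

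\clearpage
\section*{End Matter}

\paragraph{Output entropy in Theorem~\ref{thm:data}.}
The map that produces the reference of $\rho_N$ can act on any state of $C$. The next bound allows arbitrary entanglement among its inputs and with a spectator $P$.

\begin{lemma}[Output entropy]\label{lem:entropy}
Let $d$ be an odd prime, $L\ge2$, and $\omega$ a state on $C^nP$ with $P$ finite dimensional. After $C\to UKR_0$ acts independently on each copy,
\[
 S(K^nR_0^nP|U^n)\ge n[(L+2)\ell-\log5]+\frac{S(P)}{L+4}.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:entropy}.}
\emph{Expansion in Weyl operators.} For a register $Z$ of qudits with Weyl operators $\sigma_v$, orthogonality gives
\begin{equation}
 \Tr\omega_{ZP}^2=\frac1{\dim Z}\sum_v\big\|\Tr_Z(\sigma_v\omega_{ZP})\big\|_2^2 .\label{eq:parseval}
\end{equation}
Apply this to the output $\omega^U$ on $K^nR_0^nP$ at fixed Cliffords. The prefactor is $d^{-n(L+2)}$. Since $K$ is classical, only diagonal Weyl operators on $K$ contribute. Pull the contributing operators back through the measurements and the beam splitter. On each copy, up to phases and relabeling, they become
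\[
 (\sigma_a\otimes\sigma_b)_{F_1G_1}\otimes(I\otimes\sigma_b)_{F_2G_2}
 \otimes(\Lambda_z\otimes\bar\sigma_a)_{Q_1\cdots Q_L}.
\]
Here $a,b\in\mathbb Z_d^2$, the bar is complex conjugation, and $\Lambda_z$ runs over the $d^{L-1}$ diagonal Weyl operators on $Q_1\cdots Q_{L-1}$. We used that the Bell basis diagonalizes $\sigma_a\otimes\bar\sigma_a$. We also used that a shift by $r$ on $R_0$ is a shift by $r/2$ on both $G_1$ and $G_2$, while a phase operator on $R_0$ is the same phase operator on both.

\emph{Averaging over Cliffords.} Let $I\subseteq\{1,2,3\}$ be the set of blocks on which such an operator is nontrivial, and let $\nu_I$ count the operators with this support. A uniformly random Clifford maps a nonidentity Weyl operator, up to phase, to a uniformly random nonidentity one. With $d_i=\dim C_i$, an operator with support $I$ thus becomes uniform over the $\prod_{i\in I}(d_i^2-1)$ Weyl operators with that support. By Eq.~\eqref{eq:parseval}, the squared norms of all these operators sum to at most $(\prod_{i\in I}d_i)\Tr\omega_{C_IP}^2$. The same reasoning applies to all $3n$ blocks together, since their Cliffords are independent. Therefore
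\begin{equation}
 \mathbb E\Tr(\omega^U)^2\le d^{-n(L+2)}
 \sum_{I_1,\dots,I_n}\Big(\prod_{j=1}^n\mu_{I_j}\Big)\Tr\omega_{C_{\mathbf I}P}^2,
 \label{eq:purity}
\end{equation}
where $C_{\mathbf I}$ contains the blocks $I_j$ of copy $j$, and
\[
 \mu_I=\nu_I\prod_{i\in I}\theta_i,\quad
 \theta_1=\theta_2=\frac{d^2}{d^4-1},\quad \theta_3=\frac{d^L}{d^{2L}-1}.
\]
We have $\mu_\emptyset=1$. The other supports that occur are
\[
\begin{array}{lll}
 I&\text{condition}&\nu_I\\ \hline
 \{3\}&a=b=0,\ z\ne0&d^{L-1}-1\\
 \{1,3\}&a\ne0,\ b=0&(d^2-1)d^{L-1}\\
 \{1,2\}&b\ne0,\ (a,z)=0&d^2-1\\
 \{1,2,3\}&b\ne0,\ (a,z)\ne0&(d^2-1)(d^{L+1}-1).
\end{array}
\]
Each of these four has $\mu_I\le1/d$, because for $L\ge2$
\begin{align*}
 (d^{L-1}-1)\theta_3&\le1/d,& (d^2-1)d^L\theta_1\theta_3&\le1,\\
 (d^2-1)\theta_1\theta_2&\le1/d^2,& (d^{L+1}-1)\theta_3&\le d .
\end{align*}

\emph{Comparison with the spectator.} A Weyl twirl on $Z$ shows that $\omega_{ZP}\le(\dim Z)\,I_Z\otimes\omega_P$, and hence $\Tr\omega_{ZP}^2\le(\dim Z)\Tr\omega_P^2$. Suppose exactly $k$ of the sets $I_j$ are nonempty. Then $\dim C_{\mathbf I}\le d^{k(L+4)}$. Using $\min\{1,v\}\le v^{1/(L+4)}$ for $v\ge0$, we get
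\[
 \Tr\omega_{C_{\mathbf I}P}^2\le\min\{1,d^{k(L+4)}\Tr\omega_P^2\}
 \le d^k(\Tr\omega_P^2)^{\frac1{L+4}}.
\]
The sum in Eq.~\eqref{eq:purity} is now at most $5^n(\Tr\omega_P^2)^{1/(L+4)}$. The bound $S(\xi)\ge-\log\Tr\xi^2$ and Jensen's inequality prove the lemma with $-\log\Tr\omega_P^2$ in place of $S(P)$.

\emph{Passing to the von Neumann entropy.} The bound just proved holds for every $n$ and every input. Fix $\alpha>0$, project $P^r$ in $\omega^{\otimes r}$ onto its $\alpha$-typical subspace, and normalize. As $r\to\infty$ the trace distance from $\omega^{\otimes r}$ tends to zero, and the new spectator has purity at most $(1+o(1))2^{-r[S(P)-\alpha]}$. At each value of the Cliffords the output dimension is $2^{O(r)}$, so the projection changes the output entropy by $o(r)$, uniformly in those values~\cite{Fannes}. Apply the bound to the projected state on $nr$ copies and divide by $r$. Letting $r\to\infty$ and then $\alpha\to0$ completes the proof.\hfill$\square$

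\paragraph{The endpoints in Theorem~\ref{thm:main}.}
As in the additive outer bounds of Refs.~\cite{Wilde,Polloreno}, we reduce a block to single copies with unrestricted memories.

\begin{lemma}[Endpoint bounds]\label{lem:endpoints}
For $0<\eta\le1/3$, every instrument on $n$ copies of the state~\eqref{eq:state} satisfies
\[
 Y\le\frac\Gamma{2\eta},\qquad Y\le nJ-\frac\eta2(nc_0-\Gamma).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:endpoints}.}
By Eq.~\eqref{eq:words} it suffices to treat one word with $k$ data copies, replacing $nJ$ and $nc_0$ by $kJ_N$ and $kc_N$. In this proof the subscript $i$ labels data copies and $M$ denotes all the helpers. Set $W_i=VR_MR_{<i}$. Independence and the chain rule give the first relation below. The same expansion for $B$, followed by degrading $B_MB_{<i}$, gives the second:
\begin{align*}
 I(V:R)&=I(V:R_M)+\sum_iI(W_i:R_i),\\
 I(V:B)&\ge I(V:R_M)+\sum_iI(W_i:B_i).
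\end{align*}
For the output $Z$ of any channel on $C_i$, put $\delta_i(Z)=I(A_i:Z)-I(W_i:Z)$. The memory $W_i$ is the output of a channel on $A_i$, which prepares the other copies and runs the instrument. Thus $\delta_i(Z)$ is the mutual information between $Z$ and that channel's environment, conditioned on $W_i$. It is nonnegative and cannot increase when $Z$ is processed.

Since $I(V:R_M)\le I(A_M:R_M)$, we have $\Gamma\ge\sum_i\delta_i(R_i)$. Equation~\eqref{eq:loss} and $2J_N=I(A_i:B_i)-I(A_i:R_i)$ give
\begin{align}
 Y&\le kJ_N-\frac12\sum_i[I(W_i:B_i)-I(W_i:R_i)]\notag\\
 &=\frac12\sum_i[\delta_i(B_i)-\delta_i(R_i)].\label{eq:sites}
\end{align}
The route of copy $i$ is independent of $A_i$ and of $W_i$, so each mutual information with $B_i$ or $R_i$ is an average over routes. The third route alone gives $\delta_i(R_i)\ge\eta\delta_i(C_i)\ge\eta\delta_i(B_i)$, which proves the first bound. The first route is degradable, and the other two contribute $(2\eta-\eta)I(W_i:C_i)$ to the difference in Eq.~\eqref{eq:sites}. Hence
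\begin{align*}
 I(W_i:B_i)-I(W_i:R_i)&\ge\eta I(W_i:C_i)\\
 &\ge\eta I(W_i:R_i)=\eta[c_N-\delta_i(R_i)].
\end{align*}
Summing over $i$ proves the second bound.\hfill$\square$

\paragraph{Delaying the Bell measurement in Theorem~\ref{thm:embed}.}
We prove Eq.~\eqref{eq:delay}. Here $Q_i$ comprises the $i$th qudit of all $n$ boxes and has dimension $d^n$. Let $T_i$ be the outcome of measuring it in the computational basis, a measurement that is hypothetical for $i=L$. Put $h_i=H(T_i|VUT_{<i})$, so that $h=\sum_{i<L}h_i$.

Alice's instrument does not depend on $U$. Composing each Clifford with a fixed Clifford therefore only relabels the uniform register $U$ and preserves entropies conditioned on it. Exchanging qudits $i$ and $i+1$ gives
\[
 h_{i+1}\le H(T_{i+1}|VUT_{<i})=h_i,
\]
so $h_L\le h/(L-1)$. A Fourier transform on the last qudit shows that the outcome $T_L'$ of measuring $Q_L$ in the Fourier basis also has $H(T_L'|W)=h_L$. For these mutually unbiased bases, the uncertainty relation with quantum memory~\cite{Berta} states that $H(T_L|W)+H(T'_L|W)\ge n\ell+S(Q_L|W)$. Consequently
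\begin{equation}
 n\ell+S(Q_L|W)\le\frac{2h}{L-1}.\label{eq:uncertainty}
\end{equation}

Now apply $\sigma_g\otimes\bar\sigma_g$ to $RQ_L$, with $g$ uniform over the $d^{2n}$ Weyl labels. Averaging over $g$ dephases $RQ_L$ in the Bell basis, whereas conditioning on $g$ leaves the original conditional entropy. With the right-hand sides evaluated after this random unitary,
\begin{align*}
 S(Z|WO)-S(Z|WQ_LR)&=I(g:Z|WQ_LR)\\
 &\le H(g|WQ_LR)\le H(g|WQ_L).
\end{align*}
On $WQ_L$ alone, averaging over $g$ makes $Q_L$ maximally mixed and independent of $W$. In terms of the original state,
\[
 H(g|WQ_L)=2n\ell+S(WQ_L)-[S(W)+n\ell],
\]
which is the left side of Eq.~\eqref{eq:uncertainty}. This proves Eq.~\eqref{eq:delay}.\hfill$\square$

\end{document}
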